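# A Heaps' Law for the Rank of Empirical Hankel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank of an empirical Hankel matrix is the size of its smallest full-rank basis. We determine how it grows with the sample. If $n$ samples contain $\Theta(n^{\beta})$ distinct words in expectation, with $0<\beta<1$, then the rank is at least of order $n^{\beta/(2-\beta)}$ for every source. It is of exactly this order for every rational source. For irreducible non-lattice hidden Markov models we also obtain the leading constant. Finally, we determine, up to constant factors, the size of the basis returned by the algorithm of Zhao and Penn for every value of its threshold $\gamma$.

## 1 Introduction

Spectral learning estimates a weighted automaton by factorizing the Hankel matrix of a sample (Hsu et al., 2012). This matrix is large, so one first selects a sub-block. The smallest sub-block that loses no rank has as many rows and columns as the rank itself. The rank is also the number of states needed to represent the sample exactly (Carlyle and Paz, 1971; Fliess, 1974).

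Quattoni et al. (2017) select a sub-block by maximum matching. Zhao and Penn give a divide-and-conquer algorithm, ROW-SPAN, that always preserves the rank. They bound the dimensions of the matrix through Heaps' law, under which $n$ samples contain about $n^\beta$ distinct words. Their experiments find ranks far below the number of rows, and they suggest that the ratio of the two reflects whether the sample is large enough. This raises a question: *if the vocabulary obeys Heaps' law, what law does the rank obey?*

We know of no earlier bound of smaller order than the vocabulary. The concentration bounds of Denis et al. (2016) control the matrix in norm, which does not determine its rank. Power laws for word frequencies are known for memoryless and Markov sources (Rouault, 1978; Conrad and Mitzenmacher, 2004; Bochkarev and Lerner, 2012). Gruber and Holzer (2007) find the size of unweighted automata for uniformly random finite languages. The rank of sparse random graphs is well understood (Bauer and Golinelli, 2001; Bordenave et al., 2011; Glasgow et al., 2023), and we borrow leaf removal from that literature. Those results do not apply directly. Here one word fills many cells, the row weights are heavy-tailed, and the rank is a vanishing fraction of the dimension.

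In this paper, we show that the answer is

$$\operatorname{rank}\mathbf H\asymp n^{\beta/(2-\beta)}.$$

The lower bound holds for every distribution on strings with Heaps exponent $\beta$, and the upper bound holds for every rational one (Theorem 1). Finite-state sources therefore produce the smallest order of rank that their vocabulary allows. For example, a vocabulary of order $n^{1/2}$ gives a rank of order $n^{1/3}$. For a large class of hidden Markov models, the normalized rank converges to a constant that we identify (Theorem 2). We also show that ROW-SPAN returns on the order of $n^\beta/\gamma^{1-\beta}$ rows, until this quantity falls to the order of the rank (Theorem 3).

## 2 Preliminaries

### 2.1 Notation

Let $\Sigma$ be a finite alphabet and $\epsilon$ the empty word. A word *extends* $p$ if it has $p$ as a prefix, possibly with equality. For a vector or matrix, $\|\cdot\|$ is the sum of the absolute values of its entries. This norm is submultiplicative. Vectors are compared coordinatewise.

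The positive constants $c,C$ may change from line to line. Unless indicated otherwise, they and all implied constants depend only on the source.

### 2.2 Weighted Automata

A stochastic language $\mathcal L$ is a probability distribution on $\Sigma^*$. It is *rational* if some $k$-state weighted automaton (WA) with real weights satisfies

$$\mathcal L(w)=\boldsymbol\alpha_0^\top\mathbf A_w\boldsymbol\alpha_\infty,\qquad \mathbf A_w=\mathbf A_{w_1}\cdots\mathbf A_{w_{|w|}}.$$

The forward and backward vectors are $\mathbf f_p=\mathbf A_p^\top\boldsymbol\alpha_0$ and $\mathbf b_s=\mathbf A_s\boldsymbol\alpha_\infty$, so that $\mathcal L(ps)=\mathbf f_p\cdot\mathbf b_s$. In a minimal WA, each of these two families spans $\mathbb R^k$. By a hidden Markov model (HMM) we mean a WA with non-negative weights that realizes a stochastic language.

### 2.3 Hankel Matrices and Their Graphs

Let $W$ be a multi-set of $n$ independent samples from $\mathcal L$, with no bound on their lengths. Let $Z_w$ be the number of occurrences of $w$, let $V$ be the number of distinct words, and let $\mathcal P$ be the set of their prefixes. The empirical Hankel matrix $\mathbf H=\mathbf H(W)$ has entries $\mathbf H(p,s)=Z_{ps}$. We omit the factor $1/n$, which does not affect the rank.

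For a word $p$, let $W_p$ be the multi-set $\{s:ps\in W\}$. The matrix $\mathbf H(W_p)$ consists of the rows of $\mathbf H$ whose indices extend $p$.

The graph of a matrix joins a row to a column when their entry is non-zero. The rank is at most the size of any vertex cover of this graph.

We sometimes use a *Poisson sample*, whose size is Poisson with mean $n$. Its counts $Z_w$ are independent Poisson variables with means $n\mathcal L(w)$. Its size equals $n$ with probability at least $1/(e\sqrt n)$.

### 2.4 Heaps' Law

We say that $\mathcal L$ *obeys Heaps' law with exponent* $\beta\in(0,1)$ if $\mathbb EV=\Theta(n^\beta)$. Throughout, we write

$$r=n^{\beta/(2-\beta)},\qquad N(\tau)=\#\{w:\mathcal L(w)\ge\tau\}.$$

The following estimates are standard in occupancy problems (cf. Karlin, 1967).

**Lemma 1.** *(a) Suppose that numbers $z_i\ge0$ satisfy $\#\{i:z_i\ge\tau\}\le D\tau^{-\beta}$ for all $\tau>0$. Then, with $C$ depending only on $\beta$, for all $\tau,t>0$,*

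$$\sum_{z_i\le\tau}z_i\le CD\tau^{1-\beta},\qquad \sum_i\min(1,tz_i)\le CDt^\beta .$$

*(b) Heaps' law holds if and only if $N(\tau)=\Theta(\tau^{-\beta})$ as $\tau\to0$.*

*Proof.* For the first bound in (a), sum over the intervals $(2^{-j-1}\tau,2^{-j}\tau]$. For the second, split the sum at $\tau=1/t$.

For (b), note that $\mathbb EV$ is within a constant factor of $\sum_w\min(1,n\mathcal L(w))$. With (a), this proves the "if" direction. It also shows that Heaps' law implies $N(\tau)\le C\tau^{-\beta}$. Taking $n=\lceil\delta/\tau\rceil$ with $\tau\le\delta$, we then get

$$N(\tau)\ge\mathbb EV-Cn\tau^{1-\beta}\ge(c\delta^\beta-2C\delta)\tau^{-\beta}.$$

A small fixed $\delta$ gives the lower bound. □

## 3 Rank Properties of Empirical Hankel Matrices

**Theorem 1.** *Let $\mathcal L$ obey Heaps' law with exponent $\beta$.*

*(a) For all large $n$, $\operatorname{rank}\mathbf H\ge cr$ with probability at least $1-e^{-cr}$.*

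*(b) If $\mathcal L$ is rational, then $\mathbb E\operatorname{rank}\mathbf H=\Theta(r)$.*

Part (b) fails for context-free sources. Draw $x$ from a memoryless source on at least two letters, and output $x$, a separator, and the reverse of $x$. Cutting after the separator exhibits a diagonal sub-block of rank $V$.

We derive the theorem from two propositions, stated in the generality needed in Section 5. The first says that, for a rational source, a few rows and columns cover almost all entries.

**Proposition 1.** *Let $\mathcal L$ be rational and obey Heaps' law, and fix a minimal WA for it. For all $\tau>0$,*

$$\#\{w:\|\mathbf A_w\|\ge\tau\}\le C\tau^{-\beta}.\tag{1}$$

*Moreover, for every word $p$ and every $\tau>0$ there is a random variable $Y\ge0$ with*

$$\operatorname{rank}\mathbf H(W_p)\le C\tau^{-\beta}+Y,\qquad \mathbb EY\le Cn\|\mathbf A_p\|\tau^{2-2\beta}.$$

*Proof.* Choose bases $\mathbf f_{p_1},\dots,\mathbf f_{p_k}$ and $\mathbf b_{s_1},\dots,\mathbf b_{s_k}$ of $\mathbb R^k$. By equivalence of norms, $\|\mathbf A_w\|\le C\max_{i,j}\mathcal L(p_iws_j)$. The count in (1) is thus at most $k^2N(\tau/C)$, and Lemma 1(b) applies.

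Delete from $\mathbf H(W_p)$ each row and each column whose index $w$ has $\|\mathbf A_w\|\ge\tau$. This lowers the rank by at most $C\tau^{-\beta}$. The remaining entries are non-negative integers, so their sum $Y$ bounds the remaining rank. Since $\mathcal L(pp's)\le C\|\mathbf A_p\|\|\mathbf A_{p'}\|\|\mathbf A_s\|$, Lemma 1(a) gives

$$\mathbb EY\le Cn\|\mathbf A_p\|\Big(\sum_{\|\mathbf A_w\|<\tau}\|\mathbf A_w\|\Big)^2\le Cn\|\mathbf A_p\|\tau^{2-2\beta}.\qquad\square$$

The second proposition assumes nothing about the source. It arranges rows so that each contains many counts that do not appear in the earlier ones.

**Proposition 2.** *Let $\mathcal L$ be any stochastic language, let $g\ge1$ be an integer, and put*

$$B=\Big\lfloor \frac{N(1/(ng))}{2|\Sigma|g^2}\Big\rfloor .$$

*There are distinct words $p_1,\dots,p_{Bg}$, not depending on the sample, with the following properties.*

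*(a) For every word $p$, the $p_i$ that extend $p$ are consecutive.*

*(b) Cut the sequence into $B$ batches of $g$ consecutive words. Call $p_i$ good if its row in $\mathbf H$ lies outside the span of the earlier rows of its batch. With probability at least $1-e\sqrt n\,e^{-Bg/30}$, at least half of the $p_i$ are good.*

*Proof.* Call $w$ *frequent* if $\mathcal L(w)\ge1/(ng)$. Traverse the prefix tree of the frequent words in post-order. Whenever at least $2g$ unassigned frequent words extend the current node, select the node and assign all these words to it.

Each child leaves at most $2g-1$ words unassigned, so a selected node receives at most $2|\Sigma|g$ words. Fewer than $2g$ words are unassigned at the end. Hence at least $Bg$ nodes are selected. We keep the first $Bg$, and post-order gives (a). No word assigned to $p_i$ extends an earlier $p_j$, since it would already have been assigned.

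Consider a Poisson sample, and condition on the counts of all words extending any of $p_1,\dots,p_{i-1}$. The earlier rows of the batch of $p_i$ span a space $U$ of dimension less than $g$. Choose a set $J$ of fewer than $g$ columns such that a vector of $U$ is determined by its entries in $J$. Condition also on $Z_{p_is}$ for $s\in J$.

At least $g$ of the words $p_is$ assigned to $p_i$ have $s\notin J$. Their counts are still independent Poisson variables, with means at least $1/g$. The row of $p_i$ lies in $U$ only if each of these counts takes one prescribed value.

A Poisson variable of mean $1/g$ takes no value with probability above $e^{-1/g}$, and adding an independent variable preserves this bound. Thus $p_i$ is good with conditional probability at least $1-1/e$. The number of good words therefore dominates a binomial variable with parameters $Bg$ and $1-1/e$. By Hoeffding's inequality, it is below $Bg/2$ with probability at most $e^{-Bg/30}$. Conditioning on the sample size being $n$ multiplies this bound by at most $e\sqrt n$. □

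*Proof of Theorem 1.* For large $n$, Lemma 1 gives $N(1/(ng))\ge c(ng)^\beta$. Since $n^\beta=r^{2-\beta}$, there is a constant $c_0>0$ such that

$$1\le g\le c_0r\quad\Longrightarrow\quad B\ge1\ \text{ and }\ Bg\ge cn^\beta g^{\beta-1}\ge c'r.\tag{2}$$

Take $g=\lfloor c_0r\rfloor$. If half of the $p_i$ are good, then some batch has at least $g/2$ good rows, and these are linearly independent. This proves (a). For the upper bound in (b), apply Proposition 1 with $p=\epsilon$ and $\tau=n^{-1/(2-\beta)}$. Both terms are then $O(r)$. □

## 4 The Leading Constant for Hidden Markov Models

### 4.1 A High-Level Description of the Result

In this section, we consider an HMM satisfying three conditions.

1. The matrix $\sum_\sigma\mathbf A_\sigma$ is irreducible.
2. The number of words of length at most $m$ in the support grows exponentially in $m$.
3. The model is *non-lattice*. By this we mean that there are non-empty words $\omega_1,\omega_2$ such that $\mathbf A_{\omega_i}$ has a simple eigenvalue $\lambda_i>0$ exceeding the moduli of its other eigenvalues, and $\log\lambda_1/\log\lambda_2$ is irrational.

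For $|\Sigma|\ge2$, almost every HMM with strictly positive transition matrices qualifies. Lemma 2 below shows that conditions 1 and 2 imply Heaps' law for some $\beta$. For $\mathbf u,\mathbf v\ge0$, define

$$\Phi_t(\mathbf u)=t^{-\beta}\sum_p\big(1-e^{-t\,\mathbf f_p\cdot\mathbf u}\big),\qquad \Psi_t(\mathbf v)=t^{-\beta}\sum_s\big(1-e^{-t\,\mathbf b_s\cdot\mathbf v}\big).$$

These are normalized vocabulary curves. For instance, $t^\beta\Phi_t(\boldsymbol\alpha_\infty)$ is the expected vocabulary of a Poisson sample of mean $t$.

**Theorem 2.** *Under conditions 1–3, $\Phi_t$ and $\Psi_t$ converge as $t\to\infty$ to functions $\Phi$ and $\Psi$. The system*

$$\mathbf v=\nabla\Phi(\mathbf u),\qquad\mathbf u=\nabla\Psi(\mathbf v)$$

*has a unique strictly positive solution $(\mathbf u^*,\mathbf v^*)$. In $L^1$, and hence in probability,*

$$\frac{\operatorname{rank}\mathbf H}{n^{\beta/(2-\beta)}}\longrightarrow\Lambda:=\Phi(\mathbf u^*)+\Psi(\mathbf v^*)-\mathbf u^*\cdot\mathbf v^*=\frac{2-\beta}{\beta}\,\mathbf u^*\cdot\mathbf v^*.$$

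The proof first shows that almost all of the rank comes from prefixes and suffixes of weight about $n^{-1/(2-\beta)}$. Their graph is sparse and locally a tree, so we can estimate its rank by leaf removal. In general sparse graphs, leaf removal can stall and leave a large core. Here Heaps scaling makes the governing recursion a contraction with ratio $1-\beta$, so leaf removal determines the rank to first order.

### 4.2 Simple Case of a Memoryless Source

Before proving Theorem 2, we evaluate its constant for one state. Let $\mathcal L(w)=q_0\prod_iq_{w_i}$, where all the $q$'s are positive and $q_0+\sum_\sigma q_\sigma=1$. Suppose that $\log q_\sigma/\log q_{\sigma'}$ is irrational for some two letters.

**Corollary 1.** *Define $\beta$ by $\sum_\sigma q_\sigma^\beta=1$, and let $\eta=\sum_\sigma q_\sigma^\beta\log(1/q_\sigma)$. Then*

$$\Lambda=\frac{2-\beta}{\beta}\left(\frac{q_0^{\beta}\,\Gamma(1-\beta)^2}{\eta^2}\right)^{1/(2-\beta)}.$$

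*Proof.* Take $\alpha_0=1$ and $\alpha_\infty=q_0$. The exponent constructed in Lemma 2 is the stated $\beta$. By scaling, $\Phi(u)=Ku^\beta$ and $\Psi(v)=K(q_0v)^\beta$ for some $K$. For $\beta<\theta<1$, termwise integration gives

$$\int_0^\infty\Phi_1(t)\,t^{-\theta-1}\,dt=\frac{\Gamma(1-\theta)}{\theta\,(1-\sum_\sigma q_\sigma^\theta)}.$$

We have $\Phi_1(t)=O(t)$ at zero and $\Phi_1(t)\sim Kt^\beta$ at infinity. As $\theta\downarrow\beta$, the left side is therefore asymptotic to $K/(\theta-\beta)$, whence $\beta K=\Gamma(1-\beta)/\eta$. Multiplying the two fixed-point equations gives $(u^*v^*)^{2-\beta}=(\beta K)^2q_0^\beta$. □

### 4.3 General Case

#### 4.3.1 Counting Prefixes and Suffixes

By irreducibility, $\sum_{|w|<k}\mathbf A_w$ has strictly positive entries. For non-negative matrices or vectors $\mathbf X,\mathbf Y$ of compatible shapes, it follows that

$$\sum_{|w|<k}\|\mathbf X\mathbf A_w\mathbf Y\|\ge c\|\mathbf X\|\|\mathbf Y\|.\tag{3}$$

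Applying (3) twice bounds $\|(\sum_\sigma\mathbf A_\sigma)^m\|$ by a constant times the probability that a word has length at least $m$. This tends to zero, so for some $\mu<1$,

$$\sum_{|w|=m}\|\mathbf A_w\|\le C\mu^m.\tag{4}$$

The next proof uses the pressure argument of Feng and Lau (2002).

**Lemma 2.** *Under conditions 1 and 2, $\mathcal L$ obeys Heaps' law for some $\beta\in(0,1)$. There is a $\beta$-Hölder function $h$ on the non-negative orthant, homogeneous of degree $\beta$, such that*

$$h(\mathbf u)=\Theta(\|\mathbf u\|^\beta),\qquad h(\mathbf u)=\sum_\sigma h(\mathbf A_\sigma\mathbf u).\tag{5}$$

*Moreover, for $\mathbf u\ge0$ and $\tau>0$,*

$$\#\{w:\|\mathbf A_w\mathbf u\|\ge\tau\}\le C(\|\mathbf u\|/\tau)^\beta.\tag{6}$$

*Proof.* The sums $S_m(\theta)=\sum_{|w|=m}\|\mathbf A_w\|^\theta$ are submultiplicative in $m$. Hence $m^{-1}\log S_m(\theta)$ converges to its infimum. A non-zero $\mathbf A_w$ has norm at least $c^{|w|}$, so the limit is finite. It is convex, and thus continuous, for $\theta>0$. It is positive for small $\theta$ by condition 2, and negative at $\theta=1$ by (4). Let $\beta\in(0,1)$ be a zero, and write $S_m=S_m(\beta)\ge1$.

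By (3) and the subadditivity of $z\mapsto z^\beta$,

$$S_mS_{m'}\le C\sum_{j<k}S_{m+j+m'}\le C'S_{m+m'}.$$

Thus $S_m/C'$ is supermultiplicative with exponential growth rate zero, which forces $S_m\le C'$.

The functions $h_m(\mathbf u)=m^{-1}\sum_{|w|<m}\|\mathbf A_w\mathbf u\|^\beta$ are therefore at most $C\|\mathbf u\|^\beta$ and uniformly $\beta$-Hölder. By (3), any $k$ consecutive lengths contribute at least $c\|\mathbf u\|^\beta$ to the sum. Also $\sum_\sigma h_m(\mathbf A_\sigma\mathbf u)-h_m(\mathbf u)\to0$. A subsequential limit $h$ exists by the Arzelà–Ascoli theorem, and it satisfies (5).

View $\Sigma^*$ as a tree in which the children of $w$ are the words $\sigma w$. By (5), $h(\mathbf A_w\mathbf u)$ is a flow on this tree, so its sum over an antichain is at most $h(\mathbf u)$. By (4), each branch contains $O(1)$ words with $\tau\le\|\mathbf A_w\mathbf u\|<2\tau$. These words split into $O(1)$ antichains, so there are $O((\|\mathbf u\|/\tau)^\beta)$ of them. Summing over $\tau,2\tau,4\tau,\dots$ gives (6).

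For $\tau\le\|\mathbf u\|$, stop each branch at its first word with $\|\mathbf A_w\mathbf u\|<\tau$. Call the resulting finite tree $\mathcal T(\mathbf u,\tau)$. By (6), it has $O((\|\mathbf u\|/\tau)^\beta)$ nodes. Its leaves carry total flow $h(\mathbf u)$, and each carries $O(\tau^\beta)$. It therefore has $\Omega((\|\mathbf u\|/\tau)^\beta)$ internal nodes.

By (3), each internal node $w$ admits a word $w'$ with $|w'|<k$ and $\mathbf f_{w'w}\cdot\mathbf u\ge c\tau$. The map $w\mapsto w'w$ is at most $k$-to-one, so

$$\#\{p:\mathbf f_p\cdot\mathbf u\ge c\tau\}\ge c(\|\mathbf u\|/\tau)^\beta.\tag{7}$$

With $\mathbf u=\boldsymbol\alpha_\infty$, (6) and (7) give $N(\tau)=\Theta(\tau^{-\beta})$. Lemma 1 then gives Heaps' law. □

The next statement is a renewal theorem of the kind proved by Kesten (1974) and Lalley (1989). We give a direct proof under our conditions, using the classical maximum-principle argument of renewal theory.

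**Lemma 3.** *Under conditions 1–3, $\Phi_t$ converges locally uniformly to a positive multiple of $h$.*

*Proof.* Splitting off the last letter of $p$ gives

$$\Phi_1(\mathbf u)=1-e^{-\boldsymbol\alpha_0\cdot\mathbf u}+\sum_\sigma\Phi_1(\mathbf A_\sigma\mathbf u).\tag{8}$$

By (6) and Lemma 1, $\Phi_1(\mathbf u)\le C\|\mathbf u\|^\beta$. By (7), $\Phi_1(\mathbf u)\ge c\|\mathbf u\|^\beta$ when $\|\mathbf u\|\ge1$. Since $\Phi_1$ is monotone and subadditive, the functions $\Phi_t$ are uniformly $\beta$-Hölder.

Their subsequential limits as $t\to\infty$ thus form a non-empty set $\mathcal F$, compact under locally uniform convergence. This set is invariant under the rescalings $\chi\mapsto z^{-\beta}\chi(z\,\cdot)$ for $z>0$. Every $\chi\in\mathcal F$ satisfies both relations in (5).

Let $\kappa$ be either the maximum or the minimum of $\chi(\mathbf u)/h(\mathbf u)$ over $\chi\in\mathcal F$ and $\mathbf u\ne0$. By rescaling and compactness, it is positive and attained, say at $(\chi_0,\mathbf u_0)$. For each $\chi\in\mathcal F$, the difference $\chi-\kappa h$ has constant sign and satisfies the equation in (5). So if it vanishes at $\mathbf u$, it vanishes at every $\mathbf A_w\mathbf u$.

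By condition 3, $\lambda_i^{-m}\mathbf A_{\omega_i}^m$ tends to a non-negative matrix of rank one, and $\lambda_i<1$ by (4). Let $\boldsymbol\xi\ge0$ be the unit vector spanning the range of this limit for $i=1$. By (3), we can choose words $w',w''$ such that

$$\mathbf A_{\omega_1}^m\mathbf A_{w'}\mathbf A_{\omega_2}^{m'}\mathbf A_{w''}\mathbf u_0=c_1\lambda_1^m\lambda_2^{m'}(\boldsymbol\xi+o(1))$$

as $\min(m,m')\to\infty$, with $c_1>0$. The function $\chi_0-\kappa h$ vanishes at all these points.

By irrationality, as $z\to0$ we can write $z=(1+o(1))c_1\lambda_1^m\lambda_2^{m'}$ with $m,m'\to\infty$. Hölder continuity now gives $(\chi_0-\kappa h)(z\boldsymbol\xi)=o(z^\beta)$. Let $\chi_1\in\mathcal F$ be a subsequential limit of $z^{-\beta}\chi_0(z\,\cdot)$ as $z\to0$. Then $\chi_1=\kappa h$ on the whole ray through $\boldsymbol\xi$, and hence at every point $z\mathbf A_w\boldsymbol\xi$.

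Given $\delta>0$, choose $t_0$ with $t_0^{-\beta}\le\delta$ and $|\Phi_{t_0}-\chi_1|\le\delta$ on the unit ball. For $t\ge t_0$, iterate (8) over the tree $\mathcal T(t\boldsymbol\xi,t_0)$, which has $O((t/t_0)^\beta)$ nodes. An internal node contributes at most $1$. A leaf $w$ contributes $\kappa h(t\mathbf A_w\boldsymbol\xi)$, up to an error of at most $\delta t_0^\beta$. Consequently

$$|\Phi_t(\boldsymbol\xi)-\kappa h(\boldsymbol\xi)|\le C\delta .$$

So $\Phi_t(\boldsymbol\xi)\to\kappa h(\boldsymbol\xi)$ for both choices of $\kappa$. The maximum and the minimum coincide, and $\mathcal F=\{\kappa h\}$. □

The transposed automaton realizes the reversed language and also satisfies conditions 1–3. Thus $\Psi_t$ converges as well, and (6) also holds with $\mathbf A_w^\top$ in place of $\mathbf A_w$.

On compact sets of strictly positive vectors, the second derivatives of $\Phi_t$ are bounded by a constant times $t^{-\beta}\sum_p\min(1,t\|\mathbf f_p\|)=O(1)$. Hence $\Phi$ is continuously differentiable there, and $\nabla\Phi_t\to\nabla\Phi$ locally uniformly. The map $\nabla\Phi$ is non-negative, order-reversing, and homogeneous of degree $\beta-1$. It is strictly positive, since otherwise $\Phi$ would be constant along a ray parallel to an axis, contrary to (5).

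Consider the complete metric $\Delta(\mathbf u,\mathbf u')=\max_i|\log(u_i/u_i')|$ of Thompson (1963). Order reversal and homogeneity give

$$\Delta(\nabla\Phi(\mathbf u),\nabla\Phi(\mathbf u'))\le(1-\beta)\,\Delta(\mathbf u,\mathbf u'),\tag{9}$$

and likewise for $\Psi$. The contraction principle yields the unique solution $(\mathbf u^*,\mathbf v^*)$. Euler's identity gives $\mathbf u^*\cdot\mathbf v^*=\beta\Phi(\mathbf u^*)=\beta\Psi(\mathbf v^*)$, so the two expressions for $\Lambda$ agree.

#### 4.3.2 Leaf Removal

We use the leaf removal of Karp and Sipser (1981) in its familiar message-passing form. For adjacent vertices $a,b$ in the graph of a finite matrix, set

$$m_0(a\to b)=1,\qquad m_{j+1}(a\to b)=\prod_{a'\sim a,\ a'\ne b}\big(1-m_j(a'\to a)\big).$$

The update reverses order, so $m_1\le m_3\le\cdots\le m_2\le m_0$.

Fix an odd $d$. We say that $a$ *hits* $b$ if $m_d(a\to b)=1$. An edge is *double* if its ends hit each other. It is *open* if $m_d\ne m_{d-1}$ in at least one direction.

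**Lemma 4.** *Let $X$ be the number of hit vertices minus the number of double edges. Then*

$$X\le\operatorname{rank}\le X+\#\{\text{open edges}\}.$$

*Proof.* Since $m_d\le m_{d-1}$, a vertex that hits $b$ can be hit only by $b$. In particular, the double edges are disjoint, and each end of a double edge is hit only by the other end.

For the upper bound, take all hit rows, all hit columns that lie on no double edge, and the row of each open edge. We claim that this is a vertex cover. Let $ab$ be an edge whose row $a$ was not taken. All messages $m_{d-1}$ into $a$ vanish, so $a$ hits $b$. The edge $ab$ is not double, because $a$ is not hit. Hence $b$ lies on no double edge and was taken.

For the lower bound, let $b$ be a hit vertex. Let $j(b)$ be the least odd $j$ for which some $m_j(a\to b)$ equals $1$, and let $\pi(b)$ be such an $a$. Then $\pi(b)$ hits $b$. Every other neighbour $b'$ of $\pi(b)$ has $m_{j(b)-1}(b'\to\pi(b))=0$, so $b'$ is hit and $j(b')<j(b)$. It follows that $\pi$ is injective.

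List the hit vertices by increasing $j$, and skip the later end of each double edge. For each of the $X$ remaining vertices $b$ in turn, delete $b$ and $\pi(b)$. These pairs are disjoint, because $\pi(b)$ is either not hit or is the skipped partner of $b$. Each skipped vertex is deleted together with its earlier partner. When the turn of $b$ comes, it is therefore the only remaining neighbour of $\pi(b)$. Each deletion thus lowers the rank by exactly one. □

#### 4.3.3 Proof of Theorem 2

Put $t=n^{1/(2-\beta)}$, $\mathbf x_p=t\mathbf f_p$ and $\mathbf y_s=t\mathbf b_s$. Then $t^\beta=r$, and the cell $(p,s)$ has mean $\mathbf x_p\cdot\mathbf y_s/r$. By Lemmas 1 and 2,

$$\#\{p:\|\mathbf x_p\|\ge z\}\le Crz^{-\beta},\qquad\sum_{\|\mathbf x_p\|\le z}\|\mathbf x_p\|\le Crz^{1-\beta},\tag{10}$$

and the same holds for the $\mathbf y_s$. We fix a large $R$, let $n\to\infty$, and finally let $R\to\infty$. The notation $O_R$ allows dependence on $R$.

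*Step 1: Truncation.* Let $\delta=R^{-3/(1-\beta)}$. Let $\mathbf H'$ be the sub-block of rows with $\|\mathbf x_p\|\in[\delta,R]$ and columns with $\|\mathbf y_s\|\in[\delta,R]$. It has $O_R(r)$ rows and columns.

By (10), only $O(rR^{-\beta})$ rows and columns have weight above $R$. Once they are deleted, the entries outside $\mathbf H'$ have expected sum $O(r(\delta R)^{1-\beta})$. Thus

$$\mathbb E|\operatorname{rank}\mathbf H-\operatorname{rank}\mathbf H'|\le CrR^{-\beta}.\tag{11}$$

Call two rows *related* if one is a prefix of the other, and two columns related if one is a suffix of the other. Equality is included. By (4), related indices of $\mathbf H'$ differ in length by $O_R(1)$. So each index is related to $O_R(1)$ others, and each word occupies $O_R(1)$ cells of $\mathbf H'$.

By (10), one sampled word occupies some cell of $\mathbf H'$ with probability $O_R(r/n)$. The Efron–Stein inequality therefore gives

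$$\operatorname{Var}(\operatorname{rank}\mathbf H')=O_R(r).\tag{12}$$

For the same reason, passing to a Poisson sample changes the expected rank of $\mathbf H'$ by $O_R(r/\sqrt n)$. It remains to compute this expectation for a Poisson sample. From now on, $p$ and $s$ range over the indices of $\mathbf H'$.

*Step 2: Comparison with a tree.* Fix an odd $d=d(R)$, to be chosen in Step 4. Starting from any row or column, grow a labelled tree to depth $d+1$. For each $s$, a node labelled $p$ has an independent Poisson number of children labelled $s$, with mean $\mathbf x_p\cdot\mathbf y_s/r$. Nodes labelled by columns reproduce symmetrically. Each of these means is at most $R^2/r$, and their sum at any node is $O_R(1)$.

Call the tree *clean* if no two distinct nodes have related labels. The expected number of offending pairs is $O_R(1/r)$. To see this, sum over the labels on the two paths from the root, starting with a member of the pair that is not an ancestor of the other. That label has $O_R(1)$ choices and contributes a factor $O_R(1/r)$. Each remaining label contributes a factor $O_R(1)$.

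A given clean tree occurs with probability

$$e^{-M}\prod_{\text{edges }(p,s)}n\mathcal L(ps),\tag{13}$$

where $M$ adds up the cell means in the row or column of each node of depth at most $d$.

Distinct edges of a clean tree have distinct words $ps$. Consider the event that these words each have count one, while all other words in the rows and columns just mentioned have count zero. Its probability is at least (13), since $M$ can only overcount the words involved. On this event, each node of depth at most $d$ has the same neighbours in the graph of $\mathbf H'$ as in the tree. Indeed, a word $ps$ appears only in rows related to $p$ and in columns related to $s$.

These events are disjoint for distinct trees. We can therefore couple the tree and the neighbourhood of its root in the graph so that they agree with probability $1-O_R(1/r)$. In both, the degree of the root has second moment $O_R(1)$. By Cauchy–Schwarz, we may compute the expected counts of Lemma 4 on the trees, with total error $o(r)$.

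*Step 3: Computing on the tree.* Define

$$F(\mathbf u)=\frac1r\sum_p\mathbf x_pe^{-\mathbf x_p\cdot\mathbf u},\qquad \widetilde F(\mathbf v)=\frac1r\sum_s\mathbf y_se^{-\mathbf y_s\cdot\mathbf v}.$$

Starting from $\mathbf u_{-1}=\mathbf v_{-1}=0$, let $\mathbf v_j=F(\mathbf u_{j-1})$ and $\mathbf u_j=\widetilde F(\mathbf v_{j-1})$. By induction and Poisson thinning, the number of children that send $m_j=1$ to a node labelled $p$ is Poisson with mean $\mathbf x_p\cdot\mathbf u_j$. For a node labelled $s$, the mean is $\mathbf y_s\cdot\mathbf v_j$.

An edge at a root $p$ is double when its child sends $m_d=1$ and no other child sends $m_{d-1}=1$. The expected number of such edges is $(\mathbf x_p\cdot\mathbf u_d)e^{-\mathbf x_p\cdot\mathbf u_{d-1}}$. Summing over the roots gives

$$\frac{\mathbb EX}{r}=\frac1r\sum_p(1-e^{-\mathbf x_p\cdot\mathbf u_d})+\frac1r\sum_s(1-e^{-\mathbf y_s\cdot\mathbf v_d})-\mathbf u_d\cdot\mathbf v_d+o(1).\tag{14}$$

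Counting the incoming messages with $m_{d-1}=1$ and $m_d=0$ gives

$$\frac{\mathbb E\,\#\{\text{open edges}\}}{r}\le\mathbf v_0\cdot(\mathbf u_{d-1}-\mathbf u_d)+\mathbf u_0\cdot(\mathbf v_{d-1}-\mathbf v_d)+o(1).\tag{15}$$

*Step 4: Contraction.* Let $\theta=1-\beta/2$ and $Q=[R^{-\theta},R^\theta]^k$. On $Q$, order reversal and homogeneity place each coordinate of $\nabla\Phi$ between $cR^{-\theta(1-\beta)}$ and $CR^{\theta(1-\beta)}$.

The map $F$ differs from $\nabla\Phi_t$ only through the omitted rows. By (10), their contribution on $Q$ is at most

$$C\delta^{1-\beta}+CR^{1-\beta}e^{-R^{\beta/2}}=O(R^{-3}).$$

For large $R$ and then large $n$, it follows that $F(Q)\subseteq Q$, and that $\Delta(F(\mathbf u),\nabla\Phi(\mathbf u))\le1/R$ on $Q$. By (10), $F(\mathbf 1)\le\mathbf v_0\le CR^{1-\beta}\mathbf 1$, so $\mathbf v_0\in Q$. The same statements hold for $\widetilde F$, $\Psi$ and $\mathbf u_0$.

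Let $D_j=\max\{\Delta(\mathbf u_j,\mathbf u^*),\Delta(\mathbf v_j,\mathbf v^*)\}$. For large $R$ we have $D_0\le2\log R$, and (9) gives

$$D_{j+1}\le(1-\beta)D_j+1/R.$$

Choose an odd $d$, independent of $n$, so that $D_{d-1}$ and $D_d$ are at most $2/(\beta R)$.

The right side of (15) is now $O(R^{1-\beta}/R)+o(1)$. By (10), the two normalized sums in (14) are within $O(R^{-\beta})$ of $\Phi_t(\mathbf u_d)$ and $\Psi_t(\mathbf v_d)$. Lemmas 3 and 4 thus give

$$\mathbb E\operatorname{rank}\mathbf H'/r=\Lambda+O(R^{-\beta})+o(1).$$

Together with (11) and (12), this yields $\limsup_n\mathbb E|\operatorname{rank}\mathbf H/r-\Lambda|\le CR^{-\beta}$. Letting $R\to\infty$ completes the proof. □

## 5 The Impact of γ on Basis Size

We now analyse ROW-SPAN with $\alpha=1$, in the version that Zhao and Penn implement, which omits the test $|P|\ge2L$. For each $p\in\mathcal P$, the call on $W_p$ returns a set $P_p^*$ of rows spanning the row space of $\mathbf H(W_p)$.

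At a leaf of the prefix tree, the call returns $\{\epsilon\}$. At any other node, it drops from each child's set one row supported on the column $\epsilon$, and merges the rest into a set $P$. If $|P|<\gamma$, it replaces $P$ by a basis of its span. It then adds one of the dropped rows and the row $\epsilon$. The final output is $P^*=P^*_\epsilon$.

**Theorem 3.** *Let $\mathcal L$ be rational and obey Heaps' law with exponent $\beta$. For all large $n$, uniformly over integers $\gamma\ge1$,*

$$\mathbb E|P^*|=\Theta\left(\frac{n^\beta}{\gamma^{1-\beta}}+n^{\beta/(2-\beta)}\right).$$

*The lower bound on $|P^*|$ holds with probability at least $1-e^{-cr}$, and it does not require rationality.*

*Proof.* Write $m_p=|P^*_p|-1$ and $\rho_p=\operatorname{rank}\mathbf H(W_p)$. Call $p$ *reduced* if it is a leaf or if its merged set has $|P|<\gamma$. The description above gives three facts.

1. We always have $\rho_p\le m_p+1$, and $m_p\ge1$ unless $p$ is a leaf.
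2. If $p$ is reduced, then $m_p\le\min(\rho_p+1,\gamma)$.
3. Summing over the children, $m_p\le1+\sum_\sigma m_{p\sigma}$, with equality if $p$ is not reduced.

*Upper bound.* By (1) and Lemma 1,

$$\mathbb E|\mathcal P|\le\sum_p\min(1,Cn\|\mathbf A_p\|)=O(n^\beta).$$

This settles the case $\gamma<2|\Sigma|$. For larger $\gamma$, call $p$ *heavy* if $\rho_p\ge\gamma/(2|\Sigma|)$. Every prefix of a heavy node is heavy.

A node that is not heavy is reduced and has $m_p<\gamma/|\Sigma|$. This follows by induction from the leaves: its children contribute fewer than $\gamma$ rows in total, and fact 2 applies. Fact 3 now gives

$$m_\epsilon\le\rho_\epsilon+1+(1+\gamma)\,\#\{\text{heavy nodes}\}.$$

In Proposition 1, choose $\tau$ so that the term $C\tau^{-\beta}$ equals $\gamma/(4|\Sigma|)$. Markov's inequality gives

$$\Pr(p\text{ is heavy})\le\min\big(1,\ Cn\gamma^{-(2-\beta)/\beta}\|\mathbf A_p\|\big).$$

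By Lemma 1, the expected number of heavy nodes is $O(n^\beta\gamma^{\beta-2})$. With Theorem 1(b), this proves the upper bound.

*Lower bound.* Let $g=4(\gamma+1)$. If $g>c_0r$, then $n^\beta\gamma^{\beta-1}=O(r)$, and Theorem 1(a) suffices. Otherwise, apply Proposition 2 and suppose that at least half of the $p_i$ are good.

Call a batch *rich* if it has more than $\gamma+1$ good rows, and *mark* the good rows of the rich batches. The other batches hold at most $Bg/4$ good rows, so at least $Bg/4$ rows are marked. Marked rows are non-zero, so their indices lie in $\mathcal P$.

Let $T$ be the set of nodes that have no reduced prefix, themselves included. Let $T'$ be the set of reduced nodes that have no reduced proper prefix. By fact 3,

$$m_\epsilon=|T|+\sum_{p\in T'}m_p.$$

Every marked row lies in $T$ or extends some $p\in T'$.

For $p\in T'$, facts 1 and 2 give $\rho_p\le\gamma+1$. The consecutive $p_i$ that extend $p$ therefore contain no whole rich batch, and they meet at most two rich batches. Hence at most $2\rho_p$ marked rows extend $p$. If $p$ is not a leaf, this number is at most $4m_p$.

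The rows of leaves are all supported on the column $\epsilon$, so at most one of them in each batch is good. Altogether, $Bg/4\le4m_\epsilon+B$. Since $g\ge8$, we obtain $m_\epsilon\ge Bg/32$. By (2), this gives both the stated size and the stated probability. □

Reversing the words gives the same result for columns. In particular, the expected size of the basis is within a constant factor of the optimum exactly when $\gamma=\Omega(n^{\beta/(2-\beta)})$.

## 6 Conclusions

For rational sources, Heaps' law with exponent $\beta$ implies a rank law with exponent $\beta/(2-\beta)$, and no source with the same Heaps exponent has a smaller order of rank. The ratio of the expected rank to the expected number of rows decays as $n^{-\beta(1-\beta)/(2-\beta)}$, which supports the reading that Zhao and Penn give to this ratio. A cubic-time factorization of a minimal sub-block costs on the order of $n^{3\beta/(2-\beta)}$ operations, which is at most linear in $n$ exactly when $\beta\le1/2$.

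These results concern counts of whole, independently sampled words. They do not cover substring statistics, and we have not determined the leading constant for lattice or reducible models.

## References

M. Bauer and O. Golinelli. 2001. Exactly solvable model with two conductor-insulator transitions driven by impurities. *Physical Review Letters*, 86.

V. V. Bochkarev and E. Yu. Lerner. 2012. Zipf and non-Zipf laws for homogeneous Markov chain. arXiv:1207.1872.

C. Bordenave, M. Lelarge, and J. Salez. 2011. The rank of diluted random graphs. *Annals of Probability*, 39(3).

J. W. Carlyle and A. Paz. 1971. Realizations by stochastic finite automata. *Journal of Computer and System Sciences*, 5(1).

B. Conrad and M. Mitzenmacher. 2004. Power laws for monkeys typing randomly: the case of unequal probabilities. *IEEE Transactions on Information Theory*, 50(7).

F. Denis, M. Gybels, and A. Habrard. 2016. Dimension-free concentration bounds on Hankel matrices for spectral learning. *Journal of Machine Learning Research*, 17.

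D.-J. Feng and K.-S. Lau. 2002. The pressure function for products of non-negative matrices. *Mathematical Research Letters*, 9.

M. Fliess. 1974. Matrices de Hankel. *Journal de Mathématiques Pures et Appliquées*, 53.

M. Glasgow, M. Kwan, A. Sah, and M. Sawhney. 2023. The exact rank of sparse random graphs. arXiv:2303.05435.

H. Gruber and M. Holzer. 2007. On the average state and transition complexity of finite languages. *Theoretical Computer Science*, 387(2).

D. Hsu, S. M. Kakade, and T. Zhang. 2012. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5).

S. Karlin. 1967. Central limit theorems for certain infinite urn schemes. *Journal of Mathematics and Mechanics*, 17(4).

R. M. Karp and M. Sipser. 1981. Maximum matchings in sparse random graphs. In *Proceedings of FOCS*.

H. Kesten. 1974. Renewal theory for functionals of a Markov chain with general state space. *Annals of Probability*, 2(3).

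S. P. Lalley. 1989. Renewal theorems in symbolic dynamics, with applications to geodesic flows, noneuclidean tessellations and their fractal limits. *Acta Mathematica*, 163.

A. Quattoni, X. Carreras, and M. Gallé. 2017. A maximum matching algorithm for basis selection in spectral learning. In *Proceedings of AISTATS*.

A. Rouault. 1978. Lois de Zipf et sources markoviennes. *Annales de l'Institut Henri Poincaré B*, 14(2).

A. C. Thompson. 1963. On certain contraction mappings in a partially ordered vector space. *Proceedings of the American Mathematical Society*, 14.

Y. Zhao and G. Penn. A full numerical rank basis selection algorithm for spectral learning.
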